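# The Long Space Determines the Short Space: Optimal Identification of Linear Systems in Gaussian Noise of Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the best asymptotic accuracy with which a linear system of known order, without undamped autonomous modes, can be identified when all its signals are measured in short-memory Gaussian noise of unknown spectrum. The exact signals may be any deterministic sequences whose local statistics converge to an ergodic law with finite power and no singular continuous spectrum. The limit is the deterministic Cramér–Rao bound, evaluated at a nonlinear reconstruction of the signals that needs no noise statistics. A single instrumental variable estimator attains it whenever this reconstruction is persistently exciting. If the noise spectrum is known up to a scalar, the same holds with the conditional mean as the reconstruction. The two reconstructions agree exactly when the signals can be recovered without error, and this happens at every noise level exactly when the signals have zero entropy. For stationary ergodic inputs, this also decides when the state of a stable system can be estimated consistently from noisy input-output data.**

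## I. Introduction

Subspace methods start from a tall data matrix $M=E+N$, where $E$ is rank deficient and $N$ is noise. De Moor [1] called the row space of $E$, which carries the model, its *short space*. The column space, which carries the signals, is its *long space*. He made three observations about the singular value decomposition (SVD):

1) It estimates the short space consistently, provided that the noise covariance is known up to a scalar.
2) It does not estimate the long space consistently. This led him to suggest a negative answer to a question that he traced to Kalman [2]: can the state of a system be recovered from noisy input-output data?
3) The singular values of the minimum variance estimate of $E$ reappear in the optimal weights for estimating the short space.

We ask what remains of these observations when all estimators are allowed and the noise is Gaussian. The third becomes an exact law: *the information about the model is that of the best available reconstruction of the signals*. The law holds for dynamic systems, and it holds when the spectra and cross-spectra of the noise are unknown. The first two observations turn out to be linked, since noise statistics improve the reconstruction exactly when the long space cannot be recovered.

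For static models with independent samples, Reiersøl [3] showed that non-Gaussian signals can replace knowledge of the noise. Bickel and Ritov [4] found the efficiency bounds and attained them. Their work is the closest predecessor of ours. Deterministic incidental parameters have been treated through their marginal distribution [5], which ignores their order in time. The deterministic Cramér–Rao bound is in general not reached by maximum likelihood [6].

For dynamic systems in unknown colored noise, second moments do not in general identify the model [7]. Cumulants and polyspectra give consistent estimators [8], [9], and accuracy theory exists for periodic inputs and for parametric Gaussian inputs [10]. We know of no earlier attainable bound for general inputs. Our results need no signal model, no mixing condition on the signals, and no moments beyond the second.

The main results are stated in Section II. Section III studies the reconstruction that needs no noise statistics. Section IV proves an ergodic counterpart of the matrix ball of [1], which replaces mixing conditions in the lower bound. Section V proves that bound and constructs the estimator. Section VI gives an example, and Section VII treats total least squares, input-output identification, and state estimation.

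## II. Long and Short Spaces of Dynamic Systems

### A. Notation and Assumptions

A *filter* is a map $(Ax)_t=\sum_jA_jx_{t+j}$ with $|A|_*=\sum_j(1+|j|)|A_j|<\infty$. It is *finite* if only finitely many $A_j$ are nonzero. Its adjoint is $A^*$. If its transfer function is positive definite at every frequency, then $A^{-1}$ and $A^{\pm1/2}$ are filters, by the Wiener–Lévy theorem.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\ell^2(\mathbb Z)$. For jointly stationary processes, $(x,w)_\mu=\mathbb E\,x_0^\top w_0$ and $\|x\|_\mu^2=(x,x)_\mu$. Let $\chi$ be multiplication by the indicator of $\{1,\dots,p\}$. For stationary $x$ of finite power,
$$\mathbb E\|\chi Ax-A\chi x\|^2=o(p).\tag{1}$$
This is clear for finite $A$ and follows in general by approximation. For white $x$, it says that $\chi A-A\chi$ has Frobenius norm $o(\sqrt p)$.

We observe $m_1,\dots,m_p\in\mathbb R^q$, where
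$$m_t=e_t+n_t,\qquad K_\theta e=0.\tag{2}$$

*Assumption 1:* The parameter set $\Theta\subset\mathbb R^d$ is compact and convex. For $\vartheta\in\Theta$, $K_\vartheta$ is a $c\times q$ filter with lags $0,\dots,\ell$. It is twice continuously differentiable in $\vartheta$, and its transfer function has rank $c$ at every frequency.

The coefficients of $K_\theta$ annihilate the short space of the block Hankel matrix of $e$. The static model is $\ell=0$.

*Assumption 2:* The noise is stationary and Gaussian with mean zero. Its covariance operator $\Phi$ is a filter with positive definite transfer function. In **Case U**, nothing else is known about $\Phi$. In **Case K**, it is an unknown multiple of a known $\Phi_0$.

Fix an interior point $\theta$, a covariance $\Phi$, and a stationary ergodic law $\mu$ of finite power under which $K_\theta e=0$.

*Definition 1:* A sequence $(\theta_p,\Phi_p,e^{(p)})$ of parameters, noise covariances, and deterministic signals of length $p$ is *admissible* if:

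1) $\theta_p\to\theta$ and $|\Phi_p-\Phi|_*\to0$, with each $\Phi_p$ as in Assumption 2;
2) $(K_{\theta_p}e^{(p)})_t=0$ for $1\le t\le p-\ell$;
3) for each window length, the empirical law of the windows of $e^{(p)}$ converges weakly to their law under $\mu$, and $\|e^{(p)}\|^2/p\to\|e\|_\mu^2$.

This extends the quasi-stationarity of [1] to all local statistics. We call $\mu$ *spectrally regular* if its power spectrum consists of a density and countably many lines, so that it has no singular continuous part.

### B. Two Reconstructions

In the *stationary model*, $e$ has law $\mu$, is independent of $n$, and $m=e+n$ is observed at all times. The pair $(e,n)$ is ergodic because $n$ is mixing. Put
$$\hat e=\mathbb E[e\mid m],\qquad \psi=\mathbb E[\Phi^{-1}n\mid m]=\Phi^{-1}(m-\hat e).\tag{3}$$
For smooth Lipschitz functions $g$ of finitely many samples, Gaussian integration by parts gives
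$$\mathbb E[\psi_j\,g(m)]=\mathbb E\,\nabla_jg(m),\tag{4}$$
where $\nabla_j$ is the gradient in $m_j$. Thus $\psi$ depends only on the law of $m$. Let $\Psi\subset L^2(m)$ be the closed linear span of the coordinates of all the $\psi_j$, and let $P_\Psi$ be the orthogonal projection onto it.

*Definition 2:* The *blind reconstruction* is $e^\circ_t=m_t-P_\Psi m_t$.

This is the stationary multichannel form of the denoiser with zero expected divergence of Tachella, Davies, and Jacques [12].

Write $K=K_\theta$ and $\Gamma=K\Phi K^*$, and let $K_h$ be the derivative of $K_\vartheta$ at $\theta$ in the direction $h$. For a stationary process $x$, define the symmetric matrix $\mathcal I[x]$ by
$$h^\top\mathcal I[x]\,h=(K_hx,\ \Gamma^{-1}K_hx)_\mu.\tag{5}$$
The deterministic Cramér–Rao bound is $\mathcal I[e]^{-1}/p$.

### C. Main Results

A *loss* is a bounded, continuous, even function $\rho\ge0$ with convex sublevel sets.

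**Theorem 1:** Let Assumptions 1 and 2 hold. Put $\bar e=e^\circ$ in Case U and $\bar e=\hat e$ in Case K, and let $\mathcal I=\mathcal I[\bar e]$.

(a) There is an estimator $\hat\theta_p$, using only the data, the family $K_\vartheta$ and, in Case K, $\Phi_0$, with the following property. Suppose that $\bar e$ is *persistently exciting*: $\mathcal I$ is nonsingular and $K_\vartheta\bar e\ne0$ for $\vartheta\ne\theta$. In Case U, suppose also that $\mu$ is spectrally regular. Then along every admissible sequence, $\sqrt p(\hat\theta_p-\theta_p)$ is tight, and each of its limit laws is $\mathcal N(0,\Sigma)$ with $\Sigma\preceq\mathcal I^{-1}$.

(b) If $\mathcal I$ is nonsingular, then for every estimator $\check\theta_p$ and every loss there is an admissible sequence along which
$$\liminf_p\ \mathbb E\rho\big(\sqrt p(\check\theta_p-\theta_p)\big)\ \ge\ \mathbb E\rho\big(\mathcal N(0,\mathcal I^{-1})\big).$$

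(c) If $\mathcal I$ is singular, then for every estimator there are an admissible sequence and $M_p\to\infty$ with $\liminf_p\mathbb P(\sqrt p\,|\check\theta_p-\theta_p|\ge M_p)\ge1/2$.

By Anderson's inequality, (a) and (b) match for every loss.

**Theorem 2:** Let Assumptions 1 and 2 hold.

(a) We have $\mathcal I[e^\circ]\preceq\mathcal I[\hat e]\preceq\mathcal I[e]$, and either both are equalities or neither is. Likewise, $e^\circ=\hat e$ if and only if $\hat e=e$.

(b) Let $\hat e^\tau$ be the conditional mean in noise of covariance $\Phi/\tau$. Then
$$\frac12\int_0^\infty\|\Phi^{-1/2}(e-\hat e^\tau)\|_\mu^2\,d\tau=\operatorname{Ent}(\mu),$$
the Kolmogorov–Sinai entropy of $\mu$. Hence $e^\circ=e$ at every noise level if and only if $\operatorname{Ent}(\mu)=0$.

(c) There is an estimator $e^\sharp$, using only the data, such that for spectrally regular $\mu$ and along every admissible sequence,
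$$p^{-1}\|e^\sharp-e^{(p)}\|^2\le\|e-e^\circ\|_\mu^2+o_P(1).$$

## III. Minimum Variance Estimation Without Noise Statistics

This section and the next take place in the stationary model.

### A. Splitting the Data

Put $C=\Phi K^*$ and $\Pi=I-C\Gamma^{-1}K$. Then $K\Pi=0$, $\Pi C=0$, and $\Pi^*\Phi^{-1}=\Phi^{-1}\Pi$. Define
$$y=\Pi m=e+\Pi n,\qquad z=Km=Kn,\qquad\text{so that}\quad m=y+C\Gamma^{-1}z.$$
The cross-covariance of $\Pi n$ and $Kn$ is $\Pi C=0$. Hence *$z$ is independent of $(e,y)$*, and the law of $e$ given $m$ is its law given $y$.

Moreover,
$$\psi=\eta+K^*\Gamma^{-1}z,\qquad \eta=\Pi^*\psi=\Phi^{-1}(y-\hat e),\qquad z=K\Phi\psi.$$
So $\Psi$ is the orthogonal sum of the closed spans of $\eta$ and of $z$. Since $m-\hat e$ lies in $\Psi$ and $\hat e$ is a function of $y$,
$$e^\circ=\hat e-P_\eta\hat e,\tag{6}$$
where $P_\eta$ projects onto the span of $\eta$. In particular, $e^\circ$ is a function of $y$. It is the orthogonal projection of $e$ onto the shift-invariant space $L^2(m)\ominus\Psi$.

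### B. Corrected Features

A *feature* is a function $\cos\langle\xi,m\rangle$ or $\sin\langle\xi,m\rangle$, where $\xi$ is a finitely supported sequence with rational entries. For a linear combination $g$ of features, put
$$\tilde g=g-\sum_j(\mathbb E\nabla_jg)^\top m_j.$$
This correction is used for independent samples in non-Gaussian component analysis [11]. Here it need not be continuous in $L^2$, because the spectrum of $m$ may be unbounded or contain lines.

**Lemma 1:** Every $\tilde g$ is orthogonal to $\Psi$. If $\mu$ is spectrally regular, the $\tilde g$ are dense in $L^2(m)\ominus\Psi$.

*Proof:* The first claim is (4). For the second, consider the complex $x\in L^2(m)$ that are orthogonal to $\Psi$ and to all $\tilde g$. With $R_j=\mathbb E[xm_j]$, they satisfy
$$\mathbb E[xg]=\sum_jR_j^\top\,\mathbb E\nabla_jg.\tag{7}$$
By continuity and Fourier inversion, (7) extends to smooth compactly supported functions of finitely many finite linear forms in $m$.

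These $x$ form a closed space that is invariant under the shift and its inverse, and hence under the spectral projections of the shift. By spectral regularity, the circle is a countable union of single frequencies and of Borel sets on which the spectral measure of $m$ has a bounded density. It suffices to show that $x=0$ when the spectrum of $x$ lies in one such piece.

On a piece of bounded density, the Cauchy–Schwarz inequality gives $|\sum_j\alpha_j^\top R_j|\le\text{const}\,\|\alpha\|$, so $R\in\ell^2$. By (3), $\psi$ has a bounded spectral density, so $\sum_jR_j^\top\psi_j$ converges in $L^2$. By (4) and (7), it has the same inner products with all features as $x$. Thus $x\in\Psi$, and $x=0$.

At a single frequency, $R_j=e^{ij\omega}\beta$ for some $\omega$ and some $\beta\in\mathbb C^q$. The averages $a_L=L^{-1}\sum_{j=1}^Le^{-ij\omega}m_j$ converge in $L^2$ to a vector $a$ with $\mathbb E[xa]=\beta$. By ergodicity, $|a|$ equals a constant $r$.

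Apply (7) to $g=(|a_L|^2-r^2)\varphi(a_L)$, with $\varphi$ smooth and compactly supported. The left side tends to zero. The right side tends to $\mathbb E[\beta^\top\bar a\,\varphi(a)]$, or to twice this if $\omega\in\{0,\pi\}$. As $\varphi$ is arbitrary, $\beta^\top\bar a=0$ almost surely. Therefore $|\beta|^2=\mathbb E[\bar x\,\beta^\top\bar a]=0$, and (7) gives $x=0$. ∎

### C. Proof of Theorem 2(a) and (b)

The inequalities in (a) hold because $\hat e$ and $e^\circ$ are projections of $e$ onto nested shift-invariant spaces. For any filter $A$ we have $(A\hat e,Am)_\mu=(Ae,Am)_\mu=\|Ae\|_\mu^2$, and so
$$\big(A\hat e,\ A(m-\hat e)\big)_\mu=\|A(e-\hat e)\|_\mu^2.$$
If $A\hat e=Ae^\circ$, the left side vanishes, and $A\hat e=Ae$. Conversely, if $A\hat e=Ae$, then $A\hat e$ is a function of $m$ that is uncorrelated with $n$. It is then orthogonal to $\Psi$, so $A\hat e=Ae^\circ$. Taking $A=I$ and $A=\Gamma^{-1/2}K_h$ proves (a).

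Part (b) follows from the formula of Guo, Shamai, and Verdú [14]. Let $x=\Phi^{-1/2}e$, which has the same entropy as $e$. Let $I_p(\tau)$ be the mutual information between $x_1,\dots,x_p$ and their observations in white noise of variance $1/\tau$. The formula says that $I_p'(\tau)$ is half the total minimum mean square error. By martingale convergence and dominated convergence, $I_p(\tau)/p$ tends to
$$I(\tau)=\tfrac12\int_0^\tau\|\Phi^{-1/2}(e-\hat e^s)\|_\mu^2\,ds.$$

Let $k_t$ be a finite-valued function of $x_t$, with entropy rate $\mathsf h$. The chain rule and the Gaussian capacity bound give
$$\mathsf h-\mathsf H(k_0\mid\text{observation of }x_0)\ \le\ I(\tau)\ \le\ \mathsf h+\tfrac\tau2\,\mathbb E\big|x_0-\mathbb E[x_0\mid k_0]\big|^2.$$
The conditional entropy on the left vanishes as $\tau\to\infty$. Under refinement of the quantization, the last term vanishes and $\mathsf h\uparrow\operatorname{Ent}(\mu)$. Hence $I(\infty)=\operatorname{Ent}(\mu)$. The integrand is nonincreasing in $\tau$, which with (a) gives the last claim. ∎

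## IV. A Sphere of Signal Reconstructions

In [1], the reconstructions compatible with the second moments of the data form a matrix ball around the minimum variance estimate. Here, by the ergodic theorem, a draw from the law of $e$ given $m$ lies at root mean square distance $\|e-\hat e\|_\mu$ from $\hat e$. We show that two independent draws lie in orthogonal directions.

Results of this kind usually require added side information [15] or differentiability of a free energy [16]. Neither is needed here. We compare an ergodic constant with a local change in the data, an idea from the work of Aizenman and Wehr on random fields [17].

**Lemma 2:** Let $e'$ be a copy of $e$ that is conditionally independent of $e$ given $m$. For every filter $A$,
$$p^{-1}\big\langle\chi A(e-\hat e),\ A(e'-\hat e)\big\rangle\to0\quad\text{in }L^1.$$

*Proof:* After applying $\Phi^{-1/2}$, we may assume that the noise is standard white noise. By approximation, we may assume that $A$ is finite, with set of lags $D$. Put $x=Ae$, $x'=Ae'$, and $P=\|x\|_\mu^2$.

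The triple $(e,e',m)$ is stationary, so $Q=\lim p^{-1}\langle\chi x,x'\rangle$ exists almost surely and in $L^1$. It is a shift-invariant function of $(e,e')$, and $|Q|\le P$. Since $m$ is ergodic, $\mathbb E[Q\mid m]$ is a constant $\kappa$.

Let $\pi$ be the law of $e$ given the samples of $m$ outside $D$. Given these samples, $m_D$ has a positive density. Given also $m_D=w$, the law of $e$ is proportional to $\exp(-|w-e_D|^2/2)\,\pi(de)$. Hence, almost surely and for almost every $w$,
$$\iint(Q-\kappa)\exp\Big(-\Big|w-\frac{e_D+e_D'}2\Big|^2-\frac{|e_D-e_D'|^2}4\Big)\,\pi(de)\,\pi(de')=0.$$
Gaussian convolution is injective on finite signed measures. So the image of the measure $(Q-\kappa)\exp(-|e_D-e_D'|^2/4)\,\pi\otimes\pi$ under $e_D+e_D'$ is zero. It follows that $\mathbb E[(Q-\kappa)\varphi(e_D+e_D')]=0$ for bounded $\varphi$, and then by dominated convergence that
$$\mathbb E\big[(Q-\kappa)\,|x_0+x_0'|^2\big]=0.$$

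Because $Q$ is invariant, we may replace $|x_0+x_0'|^2$ by its time average $2P+2Q$. This gives $\operatorname{Var}Q=0$, so $Q=\mathbb EQ=\|A\hat e\|_\mu^2$. The other three terms in the expanded inner product have this same limit, since $(e,m)$ and $(e',m)$ are ergodic. The four terms cancel. ∎

## V. Statistical Arguments

### A. The Lower Bound

We move the model and let the noise imitate as much of the change as it can. Choose finite $c\times q$ filters $L_h$, linear in $h\in\mathbb R^d$, with $L_h=0$ in Case K. Put
$$S_h=C\Gamma^{-1}L_h\Pi^*+(C\Gamma^{-1}L_h\Pi^*)^*,\qquad a_h=L_h\eta-K_h\hat e,$$
and define $\mathcal I_L$ by $h^\top\mathcal I_Lh=(a_h,\Gamma^{-1}a_h)_\mu$. In Case K, $\mathcal I_L=\mathcal I$. In Case U, (6) shows that $\mathcal I_L$ can be made arbitrarily close to $\mathcal I$.

Let $\vartheta=\theta+h/\sqrt p$, and define $\Pi_\vartheta$ like $\Pi$ with $K_\vartheta$ in place of $K$. Consider the parameter $\vartheta$, the random signal $\Pi_\vartheta e$ with $e\sim\mu$, and the noise covariance $\Phi+S_h/\sqrt p$.

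It can only help the estimator to see more. Let $P_{p,h}$ be the law of a two-sided sequence that, given $e$, is Gaussian with mean $e+b$ and covariance $\Phi+T$, where
$$b=\chi(\Pi_\vartheta e-e),\qquad T=\chi S_h\chi/\sqrt p.$$
Its samples $1,\dots,p$ follow the model just described, and $P_{p,0}$ is the stationary model.

**Proposition 1:** Let $\Delta_p(h)=p^{-1/2}\langle\chi a_h,\Gamma^{-1}z\rangle$. Under $P_{p,0}$,
$$\log\frac{dP_{p,h}}{dP_{p,0}}=\Delta_p(h)-\tfrac12h^\top\mathcal I_Lh+o_P(1),\qquad\Delta_p(h)\Rightarrow\mathcal N(0,h^\top\mathcal I_Lh).$$

*Proof:* Given $y$, the variable $\Delta_p(h)$ is centered Gaussian. Its variance converges to $h^\top\mathcal I_Lh$ by (1) and the ergodic theorem. This proves the second claim.

Let $\Lambda_p$ be the likelihood ratio given $e$, so that $dP_{p,h}/dP_{p,0}=\mathbb E[\Lambda_p\mid m]$. We have $\|b\|=O_P(1)$ and $\|T\|_F=O(1)$, while the operator norm of $T$ tends to zero. With $\zeta=\Phi^{-1}n$, diagonalizing $\Phi^{-1/2}T\Phi^{-1/2}$ and expanding the logarithm gives
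$$\log\Lambda_p=\langle b,\zeta\rangle+\tfrac12\big(\langle\zeta,T\zeta\rangle-\operatorname{tr}\Phi^{-1}T\big)-\tfrac12\sigma_p^2+o_P(1).$$
Here $\sigma_p^2=\langle b,\Phi^{-1}b\rangle+\frac12\operatorname{tr}(\Phi^{-1}T)^2$ is the variance, given $e$, of the first two terms.

To first order, $b=-p^{-1/2}\chi C\Gamma^{-1}K_he$. By (1), those two terms differ by $o(1)$ in $L^2$ from
$$p^{-1/2}\langle\chi u,\Gamma^{-1}z\rangle,\qquad u=L_h\Phi^{-1}(y-e)-K_he.$$
This is centered Gaussian given $(e,y)$. By the ergodic theorem, its conditional variance and $\sigma_p^2$ both tend to $\sigma^2=(u,\Gamma^{-1}u)_\mu$. Thus $\log\Lambda_p\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2)$. As $\mathbb E\Lambda_p=1$, the $\Lambda_p$ are uniformly integrable.

Write $u=a_h+v$, where $v=-(L_h\Phi^{-1}+K_h)(e-\hat e)$. By orthogonality, $\sigma^2=h^\top\mathcal I_Lh+s$ with $s=(v,\Gamma^{-1}v)_\mu$. Put
$$s_p=p^{-1}\langle\chi v,\Gamma^{-1}\chi v\rangle,\qquad Z_p=\exp\big(p^{-1/2}\langle\chi v,\Gamma^{-1}z\rangle-s_p/2\big)\,\mathbf 1\{s_p\le s+1\}.$$
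Then $s_p\to s$ in probability, and $\mathbb EZ_p\to1$.

We now use two copies, as in the study of random projections [18]. Take $e'$ as in Lemma 2, and mark by a prime the quantities built from it. Since $z$ is independent of $(e,e',y)$, integrating over $z$ gives
$$\mathbb E\big(\mathbb E[Z_p\mid m]\big)^2=\mathbb EZ_pZ_p'=\mathbb E\Big[\exp\big(p^{-1}\langle\chi v,\Gamma^{-1}\chi v'\rangle\big);\ s_p,s_p'\le s+1\Big].$$
On the indicated event the exponent is bounded by $s+1$. It tends to zero in probability by (1) and Lemma 2. Hence $\mathbb E[Z_p\mid m]\to1$ in $L^2$.

Finally, $\Lambda_p-\exp(\Delta_p(h)-\frac12h^\top\mathcal I_Lh)Z_p\to0$ in probability. On each event $\{|\Delta_p(h)|\le M\}$ both terms are uniformly integrable, so the convergence there is in $L^1$. These events are determined by $m$. Conditioning on $m$ and letting $M\to\infty$ completes the proof. ∎

*Proof of Theorem 1(b) and (c):* The Hájek–Le Cam theorem [19, Thm. 3.11.5] states that an expansion as in Proposition 1, with $\mathcal I_L$ nonsingular, implies
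$$\sup_{\mathcal H\text{ finite}}\ \liminf_p\ \max_{h\in\mathcal H}\ \mathbb E_{p,h}\,\rho\big(\sqrt p(\check\theta_p-\theta)-h\big)\ge\mathbb E\rho\big(\mathcal N(0,\mathcal I_L^{-1})\big).$$
Let $L$ and $\mathcal H$ vary sufficiently slowly with $p$, with $\mathcal I_L\to\mathcal I$. We obtain directions $h_p$ whose risk is at least the bound in (b) minus $o(1)$, with $h_p=o(\sqrt p)$ and $|S_{h_p}|_*=o(\sqrt p)$.

By the ergodic theorem, the corresponding random signals satisfy condition 3 of Definition 1 in probability. The loss is bounded, so discarding a set of signals of vanishing probability changes the risk by $o(1)$. Among the remaining signals, choose for each $p$ one whose risk is at least the average. This gives the admissible sequence in (b).

For (c), take a long vector $h$ with $\mathcal Ih=0$, and choose $L$ so that $h^\top\mathcal I_Lh$ is small. By Proposition 1, $P_{p,0}$ and $P_{p,h}$ are eventually close in total variation. Under one of them, the estimator errs by at least $|h|/(2\sqrt p)$ with probability at least nearly $1/2$. Let $|h|$ grow slowly and select signals as before. ∎

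*Remark:* Spectral regularity cannot be dropped from Theorem 1(a) in Case U. An ergodic zero-mean Gaussian signal with singular continuous spectrum is linearly recoverable, so $e^\circ=e$. Smoothing its spectrum with Fejér kernels and applying $\Pi$ gives Gaussian laws that converge to $\mu$. For each of them $\psi$ is an invertible filter of $m$, so $e^\circ=0$. Splicing the sequences from (c) gives a sequence, admissible for $\mu$, along which the rate $\sqrt p$ fails.

### B. The Estimator

List all products of a feature and a coordinate vector of $\mathbb R^c$ as $g_1,g_2,\dots$, and call them *instruments*. Sliding an instrument $g$ along the data gives a sequence $(g_t)$. We use only the times at which $g_t$ and $(K_\vartheta m)_t$ can both be computed. At other times, $g_t$ and its corrected version below are zero. Let $g'$ be the Jacobian matrix of this sequence with respect to $m$.

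The *corrected instrument* is $\tilde g=g-\hat Bm$, with Jacobian $\tilde g'=g'-\hat B$ computed as if $\hat B$ were constant. The finite filter $\hat B$ is chosen as follows.

- In Case U, $\hat B_j$ is the time average of $\partial g_t/\partial m_{t+j}$. Scalar features are corrected in the same way.
- In Case K, $\hat B=\beta K_\vartheta$, with the scalar $\beta$ chosen to make $\operatorname{tr}(\tilde g'\Phi_0K_\vartheta^*)=0$.

In both cases, for the true noise covariance and every $\vartheta$,
$$\operatorname{tr}(\tilde g'\,\Phi_pK_\vartheta^*)=0.\tag{8}$$
We use the moments $G_i(\vartheta)=p^{-1}\langle K_\vartheta m,\tilde g_i\rangle$. Approaching efficiency through a growing set of moments is a classical idea [20].

*Step 1.* Let $w_t$ stack $m_t,\dots,m_{t+\ell}$, and regard $K_\vartheta$ as a matrix acting on $w_t$. Let $\tilde\theta$ minimize $\|K_\vartheta Y_p\|_F$ over $\Theta$, for the following matrix $Y_p$.

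- In Case U, enumerate the features as $\gamma_i$, with frequencies $\xi_i$. For $i\le p$, column $i$ of $Y_p$ is $2^{-i}(1+\|\xi_i\|_1)^{-1}p^{-1}\sum_tw_t\tilde\gamma_{i,t}$. Later columns are zero.
- In Case K, $Y_p=p^{-1}\sum_tw_tw_t^\top-\tilde\nu^2R_0$. Here $R_0$ is the window covariance under $\Phi_0$, and $\tilde\nu^2$ is the smallest eigenvalue of the first term relative to $R_0$.

*Step 2.* Put $\hat C_j=p^{-1}\sum_tm_t(K_{\tilde\theta}m)_{t+j}^\top$ for $|j|\le p^{1/8}$, and $\hat C_j=0$ otherwise. With the instruments corrected at $\tilde\theta$, form
$$\hat V_{ik}=p^{-1}\big[\langle\tilde g_i,K_{\tilde\theta}\hat C\tilde g_k\rangle+\operatorname{tr}(\tilde g_i'\hat C\tilde g_k'\hat C)\big],\qquad i,k\le N.$$
Let $\hat V_+$ be the positive part of the symmetrized matrix, and let $\hat W=(\hat V_++I/N)^{-1}$.

*Step 3.* With $G=(G_1,\dots,G_N)^\top$ and $\hat J=\partial G(\tilde\theta)$, put
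$$\hat\theta_{p,N}=\tilde\theta-(\hat J^\top\hat W\hat J)^{-1}\hat J^\top\hat W\,G(\tilde\theta),\tag{9}$$
or $\hat\theta_{p,N}=\tilde\theta$ if the inverse does not exist. The estimator is $\hat\theta_p=\hat\theta_{p,N_p}$, where $N_p$ is chosen below.

### C. Asymptotic Behavior as $p\to\infty$

Now $e=e^{(p)}$ is deterministic, and we write $K=K_{\theta_p}$, $C=\Phi_pK^*$, and $\Gamma=KC$. Let $f$ and $k$ be linear combinations, with bounded deterministic coefficients, of finitely many fixed instruments and sliding linear functions of $m$. For a finite filter $A$, put
$$\delta_A(f)=\langle An,f\rangle-\operatorname{tr}(f'\Phi_pA^*).$$

**Lemma 3:** For fixed $N$, the following hold uniformly over $\theta_p\in\Theta$, $|\Phi_p|_*\le N$, and $\|e\|^2\le Np$.

1) $\delta_A(f)$ has mean zero and variance $O(p)$, and
$$\mathbb E\,\delta_K(f)\delta_K(k)=\mathbb E\big[\langle f,\Gamma k\rangle+\operatorname{tr}(f'Ck'C)\big].\tag{10}$$
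2) The statistics $\langle Ae,f\rangle$, $\langle f,\Gamma k\rangle$, $\operatorname{tr}(f'Ck'C)$, and the sums along the block diagonals of $f'$ have variance $O(p)$. Here $\Gamma$ may be replaced by $I$.
3) The characteristic function of $\delta_K(f)/\sqrt p$ at $s$ differs by $O(s^2/\sqrt p)$ from that of the centered normal law with the same variance.

*Proof:* Gaussian integration by parts gives $\mathbb E[\delta_A(f)F]=\mathbb E\langle\Phi_pA^*f,\nabla F\rangle$ for smooth $F$ of polynomial growth. Using it twice gives (10) and its analogue for $A$, and so proves 1.

For 2, use the Gaussian Poincaré inequality $\operatorname{Var}F\le N\,\mathbb E\|\nabla F\|^2$. We apply it also to
$$\Xi=\langle Cf,\nabla\delta_K(f)\rangle=\langle f,\Gamma f\rangle+\langle Kn,f'Cf\rangle-\langle Cf,\nabla\operatorname{tr}(f'C)\rangle.$$
The derivatives of $f$ and $k$ of orders one to three are bounded and banded. So each gradient is a finite sum of uniformly bounded operators applied to sequences of the following kinds: a bounded sequence of length $p$; one of $e$, $f$, $k$, $\chi Kn$; or products of an entry of $\chi Kn$ with a nearby entry of $Cf$. Each has mean square norm $O(p+\|e\|^2)$. For the last kind, use the Cauchy–Schwarz inequality and the bounded fourth moments of the noise. This proves 2 and gives $\operatorname{Var}\Xi=O(p)$.

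For 3, we follow the Stein–Malliavin method [21]. The characteristic function satisfies
$$\phi'(s)=-s\,\mathbb E\big[p^{-1}\Xi\,e^{is\delta_K(f)/\sqrt p}\big]=-s\,p^{-1}(\mathbb E\Xi)\,\phi(s)+O(|s|/\sqrt p),$$
and $\mathbb E\Xi=\operatorname{Var}\delta_K(f)$. Solving this differential equation gives 3. ∎

*Proof of Theorem 1(a):* There are four parts.

*1) The preliminary estimate.* We first show that $K_{\theta_p}Y_p=O_P(p^{-1/2})$, and that $Y_p$ converges in probability to a matrix $Y$, both in Frobenius norm.

In Case U, (8) writes each entry of $K_{\theta_p}Y_p$ as a combination of statistics $\delta_K/p$. By (10), column $i$ has mean norm $O(2^{-i}p^{-1/2})$, uniformly in $i$. Column $i$ of $Y_p$ itself is $O(2^{-i}(1+\|m\|^2/p))$. By the Poincaré inequality and admissibility, it converges to its stationary expectation. In that expectation $m$ may be replaced by $e^\circ$ in $w_0$, by Lemma 1. The same lemma shows that $AY=0$ implies $Ae^\circ=0$, for any filter $A$ with lags $0,\dots,\ell$.

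In Case K, let $\Phi_p=\nu_p^2\Phi_0$. The sample covariance of the windows equals that of the exact windows, plus $\nu_p^2R_0$, plus $O_P(p^{-1/2})$. The first of these is positive semidefinite and is annihilated by $K$. Weyl's inequality gives $\tilde\nu^2-\nu_p^2=O_P(p^{-1/2})$. Both claims follow, and $AY=0$ implies $Ae=0$ under $\mu$, hence $A\hat e=0$.

Persistent excitation and compactness now give $\kappa>0$ with $\|(K_\vartheta-K_{\vartheta'})Y\|_F\ge\kappa|\vartheta-\vartheta'|$ for all $\vartheta\in\Theta$ and all $\vartheta'$ near $\theta$. Therefore
$$(\kappa-o_P(1))\,|\tilde\theta-\theta_p|\le\|(K_{\tilde\theta}-K_{\theta_p})Y_p\|_F\le2\|K_{\theta_p}Y_p\|_F.$$
In particular, the event $\mathcal E_p=\{|\tilde\theta-\theta_p|\le p^{-1/3}\}$ has probability tending to one.

*2) Fixed $N$.* Put $f_i=g_i-(\mathbb E\hat B_i)m$, with $\hat B_i$ taken at $\theta_p$. Define the deterministic matrices
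$$J_{ik}=p^{-1}\mathbb E\langle(\partial_kK)e,f_i\rangle,\qquad V_{ik}=p^{-1}\mathbb E\,\delta_K(f_i)\delta_K(f_k),$$
$$W=(V+I/N)^{-1},\qquad H_N=J^\top WJ.$$
Let $\mathcal C_N$ be the class in Lemma 3, restricted further by $H_N\succeq I/N$. The estimates in this part are uniform over $\mathcal C_N$.

By (8), $\langle K_\vartheta n,\tilde g_i\rangle=\delta_{K_\vartheta}(\tilde g_i)$. This is a finite combination of statistics $\delta_A(f)$ with $A$ and $f$ fixed. Its coefficients are random, but they and their $\vartheta$-derivatives are bounded. Also $Ke=0$, and $\hat B_i-\mathbb E\hat B_i=O_P(p^{-1/2})$. Lemma 3 therefore gives
$$G_i(\theta_p)=p^{-1}\delta_K(f_i)+O_P(p^{-1}),\qquad\partial G(\theta_p)=J+O_P(p^{-1/2}).$$
The second derivatives of $G$ are $O_P(1)$ uniformly on $\Theta$.

On $\mathcal E_p$, each retained coefficient of $\hat C$ has mean absolute error $O(p^{-1/3})$. The omitted coefficients of $C$ sum to $O(p^{-1/8})$. Hence $\sum_j|\hat C_j-C_j|=o_P(1)$, and Lemma 3 gives $\hat W-W=o_P(1)$. A Taylor expansion in (9), with remainder $O_P(p^{-2/3})$, yields on $\mathcal E_p$
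$$\sqrt p(\hat\theta_{p,N}-\theta_p)=-H_N^{-1}J^\top W\big(\delta_K(f_i)/\sqrt p\big)_{i\le N}+o_P(1).\tag{11}$$
By Lemma 3, the law of the leading term approaches $\mathcal N(0,\Sigma_N)$ uniformly in the bounded Lipschitz metric, where
$$\Sigma_N=H_N^{-1}J^\top WVWJH_N^{-1}\preceq H_N^{-1}.$$

*3) Choice of $N_p$.* Choose increasing $p(N)$ so that two things hold on $\mathcal C_N$ for $p\ge p(N)$. The normal approximation has error at most $1/N$. The probability that $\mathcal E_p$ occurs and the remainder in (11) exceeds $1/N$ is at most $1/N$. Let $N_p$ be the largest $N$ with $p(N)\le p$. This sequence tends to infinity and does not depend on $\theta$, $\Phi$, or $\mu$.

It remains to prove that along every admissible sequence,
$$\liminf_p\ h^\top H_{N_p}h\ge h^\top\mathcal Ih\qquad\text{for all }h.\tag{12}$$
Indeed, the sequence then lies eventually in $\mathcal C_{N_p}$, and (11) gives the theorem. (The argument below is uniform over unit vectors $h$, since the approximating instruments can be chosen linearly in $h$.)

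*4) The limiting information.* We have
$$h^\top H_Nh=\max_{\alpha\in\mathbb R^N}\big(2\alpha^\top Jh-\alpha^\top V\alpha-|\alpha|^2/N\big).$$
Fix a finitely supported $\alpha$. By (10), the entries of $J$ and $V$ are absolutely convergent sums of time averages of continuous window functions of $e^{(p)}$, with at most quadratic growth. By admissibility they converge to their values in the stationary model. So the left side of (12) is at least
$$2(K_he,f)_\mu-(f,\Gamma f)_\mu-\mathbb E\operatorname{tr}(f'Cf'C)_{00},\tag{13}$$
where $f$ is the stationary corrected version of $\sum_i\alpha_ig_i$. From here on we work in the stationary model.

Expression (13) is continuous in the frequencies $\xi$ for the $\ell^1$ norm. We may therefore use the frequencies $\Pi^*\xi$, that is, trigonometric polynomials in $y$. For these $f'C=0$, because $\Pi C=0$, and the last term of (13) vanishes.

In Case K, their correction is zero and they are dense in $L^2(y)$. So $f$ can approach $\Gamma^{-1}K_h\hat e$.

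In Case U, Lemma 1 gives $\tilde g$ approaching $\Gamma^{-1}K_he^\circ$. This limit is a function of $y$, so $\mathbb E[\tilde g\mid y]$ approaches it too. Since $z$ is Gaussian and independent of $y$, the function $\mathbb E[g\mid y]$ is a trigonometric polynomial in $y$, with expected gradient $\Pi^*\mathbb E\nabla g$. Its corrected version is thus exactly $\mathbb E[\tilde g\mid y]$.

In both cases $f$ can approach $\Gamma^{-1}K_h\bar e$ in $L^2$. Since $e-\bar e$ is orthogonal to $\bar e$ at all lags, (13) then approaches $h^\top\mathcal Ih$. This proves (12). ∎

*Proof of Theorem 2(c):* Treat each channel separately, with the features corrected as in Case U. Let $e^\sharp=\sum_{i\le N}\hat\alpha_i\tilde\gamma_i$, where $\hat\alpha$ minimizes
$$p^{-1}\Big\|m-\sum_{i\le N}\alpha_i\tilde\gamma_i\Big\|^2+|\alpha|^2/N.$$
Comparison with $\alpha=0$ gives $|\hat\alpha|^2\le N\|m\|^2/p$. In Case U, (8) holds with any filter in place of $K_\vartheta$. So Lemma 3 gives $p^{-1}\langle n,\tilde\gamma_i\rangle=O_P(p^{-1/2})$, uniformly over its class.

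Up to $o_P(1)$, therefore, $\hat\alpha$ minimizes the same criterion with $e^{(p)}$ in place of $m$. Let $N$ grow slowly, as in part 3. The error is then asymptotically no larger than that of any fixed $\alpha$. By Lemma 1, the infimum of these limiting errors, summed over the channels, is $\|e-e^\circ\|_\mu^2$. ∎

## VI. A Numerical Example

Let $e_t=s_t(\cos\theta,\sin\theta)^\top$, in white noise of unit variance. We compare three signals with unit power and a flat spectrum: white Gaussian noise, independent random signs, and the Rudin–Shapiro sequence of signs. The last has an ergodic limit law of zero entropy [22].

For random signs, the mean square error of $\hat s$ is $\varepsilon=1-\mathbb E\tanh(1+Z)\approx0.4496$, with $Z$ standard normal. The component of $\psi$ along the signal is white with variance $1-\varepsilon$. Hence $\mathcal I[\hat e]=1-\varepsilon$ and $\mathcal I[e^\circ]=2-1/(1-\varepsilon)$. The asymptotic variances of $\sqrt p(\hat\theta-\theta)$ are as follows.

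| Signal | SVD | Optimal, Case K | Optimal, Case U |
|---|---|---|---|
| White Gaussian | 2 | 2 | $\infty$ |
| Random signs | 2 | 1.82 | 5.46 |
| Rudin–Shapiro | 2 | 1 | 1 |

The last two signals have the same spectrum and the same marginal law, but different limits. For the last one, an estimator that knows nothing about the noise spectrum has half the variance of the SVD, which relies on the noise being isotropic.

## VII. Applications

### A. Total Least Squares and Subspace Weighting

Let $e_t=V_1s_t$, with $(V_1\ V_2)$ orthogonal and $R=\mathbb Es_0s_0^\top$ nonsingular. Let $\Phi=\nu^2I$, and parametrize the nearby subspaces by $K_\vartheta=V_2^\top-\vartheta V_1^\top$. In Case K, the optimal covariance of each row of $\vartheta$ is $\nu^2(\mathbb E\hat s_0\hat s_0^\top)^{-1}$.

The covariance of the SVD [1, Sec. V-C] is the same expression with $\hat s$ replaced by the linear minimum variance estimate. That estimate has second moment $R(R+\nu^2I)^{-1}R$, which is the weighting matrix noticed in [1].

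So the SVD is optimal exactly when the two reconstructions agree. This means that $\psi_t=(\mathbb Em_0m_0^\top)^{-1}m_t$. Applying (4) to complex exponentials shows that it happens exactly when $s$ is zero-mean white Gaussian noise.

### B. Input-Output Identification in Unknown Colored Noise

For a finite filter $A$, the relation $Ae^\circ=0$ forces $Ae$ to be a zero-mean Gaussian process, possibly zero. Indeed, any finite linear combination $x$ of coordinates of $Am$ then lies in $\Psi$, and so satisfies (7). Taking $g=e^{isx}$ shows that $x$ is centered normal. Dividing characteristic functions gives the claim for $Ae$.

Now consider a scalar system $av=bu$, with input $u$ and output $v$. Let $a$ and $b$ be coprime polynomials in the shift, with $a$ stable and monic of degree $\ell$, and $\deg b\le\ell$. Take their free coefficients as parameters. Then
$$aK_\vartheta e=(b_\vartheta a-a_\vartheta b)u.$$
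By coprimeness, the polynomial on the right is nonzero for $\vartheta\ne\theta$, and so is its derivative at $\theta$ in any nonzero direction.

Thus Theorem 1(a) applies in Case U whenever the input law is spectrally regular and no nonzero polynomial of degree at most $2\ell$ turns the input into a zero-mean Gaussian process. This includes nonzero linear processes driven by independent, identically distributed non-Gaussian variables of finite variance. One need not know which cumulant is nonzero, or that any higher cumulant exists.

### C. Consistent Estimation of the State

Consider a stable minimal state space model whose input matrix has full column rank. Drive it by a stationary ergodic input of finite power, and measure inputs and outputs in noise as in Assumption 2.

By observability, the state is $x=Fe$ for a finite filter $F$. By martingale convergence, the least mean square error per sample in estimating it tends to $\|F(e-\hat e)\|_\mu^2$. The state sequence determines the input, and the input determines $e$. So this error vanishes exactly when $\hat e=e$. Theorem 2(b) now answers the question raised in [1]:

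*The state can be estimated consistently at every noise level if and only if the input has zero entropy.*

Suppose that such an input is also spectrally regular and persistently exciting, and that $F=F_\theta$ is continuous in $\theta$. Then $F_{\tilde\theta}e^\sharp$ is consistent without knowledge of the parameter, the input law, or the noise spectrum. For these inputs $\hat\theta_p$ also reaches the deterministic Cramér–Rao bound. Sufficiently rich periodic signals, multisines with unknown frequencies, and the Rudin–Shapiro sequence are examples.

## VIII. Conclusions

Under the assumptions of Theorem 1, the attainable accuracy of the short space is found by inserting a reconstruction of the long space into the deterministic Cramér–Rao bound. The reconstruction is $e^\circ$ when the noise spectrum is unknown and $\hat e$ when it is known up to a scalar. They agree exactly when the long space can be recovered.

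The results are asymptotic and rely on Gaussian noise. The number of instruments $N_p$ comes from a diagonal argument, and we give no practical rule for choosing it. In Case U, the exact limit for signals with singular continuous spectrum remains open.
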